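# Mastery Tests That Withstand Item Sharing: Optimal Error Rates and the Size of the Item Pool

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error probabilities of a computerized mastery test are usually computed for examinees who have never seen its items. We require them to hold when a non-master has memorized up to $L$ items reported by $k$ earlier examinees. For any pool of items with bounded discrimination, we give upper and lower bounds on the best error exponent over all adaptive sequential tests. For a narrow indifference region the bounds agree to first order, apart from a constant factor in $k$. If $N_0$ comparable items give fixed error rates without sharing, then a pool of order $N_0+\min(kN_0,L\sqrt{N_0})$ is necessary and sufficient with sharing. When memory is unlimited, forms drawn item by item need a pool of order $kN_0^{3/2}$, however they are scored. Every test that attains order $kN_0$ with length of order $N_0$ must have a highly variable test overlap, which is commonly taken as a sign of poor security. We also give a secure version of the modified Haybittle-Peto test.

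## 1. Introduction

Licensure, certification and placement tests are often given by computer over long periods from a single item pool. Those who take such a test early can tell later examinees what they saw. This article determines how much of a pool's information survives such sharing, and how a test should be built to use what survives.

In computerized mastery testing (CMT), an examinee of ability $\theta$ should pass if $\theta\ge\theta_+$ and fail if $\theta\le\theta_-$. Bartroff, Finkelman and Lai (2008) adapted the modified Haybittle-Peto test of Lai and Shih (2004) to this problem. They established its asymptotic optimality for a given item selection rule and maximum length $N$. To protect the pool, they gave each examinee a random form in which no item appears with probability above a prescribed rate $\pi$. Their error probabilities, however, refer to examinees with no knowledge of the items. This leaves open what the exposure limit guarantees and how $\pi$ should be chosen.

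The same questions arise for the methods of Sympson and Hetter (1985), van der Linden and Veldkamp (2004), and Sharpnack et al. (2026). Security is usually judged by simulated theft (Yi, Zhang and Chang, 2008) or by indices of exposure and overlap (von Davier et al., 2026). Completely random selection serves as the benchmark (Chang and Zhang, 2002), and a large standard deviation of the overlap is counted as a risk (Wang, Zheng and Chang, 2014). The closest work to ours is that of Segall (2004), who modeled sharing by informants and derived selection and scoring rules under his model. We know of no earlier result that gives the attainable error probabilities, or the required pool size, when the sharing strategy is arbitrary.

A simple calculation shows the difficulty. Let $p_j>q_j$ be the probabilities of a correct answer to item $j$ at $\theta_+$ and $\theta_-$. Suppose an examinee of ability $\theta_-$ knows each answer independently with probability

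$$\delta_j=(p_j-q_j)/(1-q_j).\tag{1}$$

His responses then have exactly the distribution of a master's. At fixed error rates $\delta_j$ is typically of order $N^{-1/2}$. Thus a small leak defeats every scoring rule if it is scattered evenly over the test, and item-by-item randomization scatters it in just this way.

We show that the remedy is to concentrate the leak. Items with exposure rates well below $1/k$ keep nearly all their information if they are bundled into testlets whose scores are truncated. Items with rates well above $1/k$ are protected only by the limits of the cheater's memory. No adaptive selection or stopping rule improves substantially on a combination of these two devices.

Several of the tools are classical. Random parallel testlets were used in CMT by Lewis and Sheehan (1990), and truncated likelihood ratios are due to Huber (1965). Our treatment of heavily exposed items uses the saddle point method of Goldenshluger, Juditsky and Nemirovski (2015). The lower bounds use an intermediate distribution, as in Hoeffding (1960), and the second moment method (Ingster and Suslina, 2003). Without response noise, the problem reduces to whether one form is covered by $k$ others, as in Bloom (1970).

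Section 2 gives the main theorem, extends it to early stopping, and applies it to the size of the pool. Section 3 compares the results with current approaches to exposure control, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Secure Mastery Tests and Their Optimality

### 2.1 Optimal Error Probabilities for a General Item Pool

The pool has $M$ items with increasing response functions $p_j(\theta)\in(0,1)$. Write $p_j=p_j(\theta_+)$ and $q_j=p_j(\theta_-)$. We assume throughout that

$$0<\operatorname{logit}p_j-\operatorname{logit}q_j\le\gamma\le2\quad\text{for all }j.\tag{2}$$

In the three-parameter logistic (3-PL) model with discriminations $a_j$, one can take $\gamma=(\theta_+-\theta_-)\max_j a_j$. This is less than $1.2$ in the study of Bartroff et al. (2008).

A *test* presents distinct items one at a time, stops after $T\le N$ items, and passes or fails the examinee. Each choice may depend on the earlier responses and on private random numbers. The rule is public, and each examinee receives an independent run of it. An *honest* examinee answers independently with success probabilities $p_j(\theta)$.

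Let $k\ge1$ and $0\le L\le\infty$. An *attack* has three steps.

1. At most $k$ informants take the test and respond in any way they like. Let $U$ be the set of items shown to them.
2. A set $K\subseteq U$ with $|K|\le L$ is chosen, possibly at random, using everything they saw.
3. A candidate takes the test. On items in $K$ he is right or wrong as he wishes. On any other item $j$, his conditional probability of success given the past is at most $q_j$.

The tester does not know $K$. Let $\alpha$ be the supremum of the failure probability over honest examinees with $\theta\ge\theta_+$. Let $\beta$ be the supremum, over all attacks, of the probability that the candidate passes. We study the best error exponent

$$\mathcal E(k,L,N)=-\log\inf_{\text{tests}}(\alpha+\beta).$$

For $0\le z\le1$, let $q_j(z)=\min\{p_j,\ q_j+z(1-q_j)\}$ and

$$h_j(z)=1-\sqrt{p_jq_j(z)}-\sqrt{(1-p_j)(1-q_j(z))}.\tag{3}$$

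This squared Hellinger distance measures the information left in item $j$ when its answer is known with probability $z$. It is convex, nonincreasing and continuously differentiable, and it vanishes for $z\ge\delta_j$. Put $h_j=h_j(0)$ and $h^*=\max_jh_j$. For a threshold $t>0$, define

$$V(t,L,N)=\sup_{\pi}\Big\{\sum_{j:\pi_j\le t}\pi_jh_j+\min_z\sum_{j:\pi_j>t}\pi_jh_j(z_j)\Big\},\tag{4}$$

where $\pi,z\in[0,1]^M$ satisfy $\sum\pi_j\le N$ and $\sum z_j\le L$. Here $\pi_j$ is an exposure rate. Items below the threshold count in full, and the candidate spends his memory on the others. The function $V$ is nondecreasing in $t$ and nonincreasing in $L$.

Given $\pi$ and an integer $R\ge9k$, we construct a test as follows. Call item $j$ *protected* if $\pi_j\le1/R$, and *public* otherwise.

**Protected items.** List them in decreasing order of $h_j$, in rows of length $R$. Keep the first $\lfloor\sum_{\text{protected}}\pi_j\rfloor$ complete rows, or all complete rows if there are fewer. Let $\mu_i$ be the smallest $h_j$ in row $i$. Group consecutive rows into blocks, closing a block as soon as its $\mu_i$ sum to at least 1, and discard any rows left over. The $R$ columns of a block are its testlets. From each block $b$, independently, administer one uniformly chosen testlet. Its score is

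$$\min\{Z_b,\ \log(R/k)\},\tag{5}$$

where $Z_b$ is the testlet's log-likelihood ratio of $\theta_+$ to $\theta_-$.

**Public items.** Let $z^*$ attain the minimum in (4) with $t=1/R$. Draw a conditional Poisson sample, described in the Appendix, with inclusion probabilities $\pi_j$. Score each sampled item by the log-likelihood ratio of $p_j$ to $q_j(z_j^*)$.

The examinee passes if the total score is nonnegative.

*Theorem 1.* (i) For every integer $R\ge9k$, the tests just described give

$$\mathcal E(k,L,N)\ge\big(1-3\sqrt{k/R}\,\big)\,V(1/R,L,N)-2.\tag{6}$$

(ii) For every $0<\eta<1$ there is a constant $C$, depending only on $\eta$, such that

$$\mathcal E(k,L,N)\le(1+\eta)e^{2\gamma}\,V\big(C/k,\ (1-\eta)e^{-\gamma}L,\ N\big)+C.\tag{7}$$

The theorem is nonasymptotic, and no two items need be alike. As $\gamma\to0$ and $V\to\infty$, the factors multiplying $V$ and $L$ can be brought arbitrarily close to 1, at the cost of a constant factor in the threshold. For example, suppose the pool consists of $M\ge N$ items with common values $h$ and $\delta$, and that $\gamma\to0$ and $Nh\to\infty$. Then

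$$\mathcal E\sim\begin{cases}Nh&\text{if }M/(kN)\to\infty,\\ (1-y)^2Nh&\text{if }M/(kN)\to0\text{ and }L/(M\delta)\to y<1.\end{cases}$$

In the second case the first sum in (4) is negligible, uniform $\pi$ and $z$ are optimal for the second, and $h(y\delta)\sim(1-y)^2h$.

### 2.2 Extension to Early Stopping

Now let $L=\infty$, and assume the 3-PL model with $\gamma=(\theta_+-\theta_-)\max_ja_j$. Arrange the whole pool in rows and blocks as above, and administer the blocks in order. Given a truncation level $B$, a maximum number $m$ of blocks and $0<\rho<1$, let $W_i=\sum_{b\le i}\min(Z_b,B)$. Stop at the first $i\ge\rho m$ for which

$$|W_i|\ge4\big(\sqrt{im}-i\big),\tag{8}$$

and pass the examinee if $W_i\ge0$. The boundaries meet at $i=m$. They are the constant generalized likelihood ratio boundaries of Schwarz (1962) and Lai and Shih (2004) for normal observations, applied here to truncated testlet scores.

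Write $\theta=\theta_-+s(\theta_+-\theta_-)$ and $\sigma=4\max\{s^2,(1-s)^2\}$. Let

$$n(t,x)=\min\{n\in\mathbb N:\ V(t,\infty,n)\ge x\}$$

be the test length needed to collect information $x$ at exposure rates of at most $t$.

*Theorem 2.* For every $0<\eta<1$ there are $\rho$, $B$ and an integer $C$ with the following property. Suppose that

$$\gamma\le1/C,\qquad\lambda:=\log(1/\varepsilon)\ge C,\qquad N\ge n\big(1/(Ck),(1+\eta)\lambda\big),$$

and let $|s-\tfrac12|\le1/\eta$.

(i) The test (8) with $R=Ck$ and $m=\lceil(1+\eta/2)\lambda\rceil$ has at most $N$ items and has $\alpha,\beta\le\varepsilon$. For an honest examinee,

$$P_\theta\big\{T\le n\big(1/(Ck),\ (1+\eta)\lambda/\sigma\big)\big\}\ge1-\eta.$$

(ii) Every test with $\alpha,\beta\le\varepsilon$ satisfies

$$P_\theta\big\{T\ge n\big(t,\ (1-\eta)\lambda/\sigma\big)\big\}\ge1-\eta$$

with $t=C/k$ if $\theta\ge\theta_+$. With $t=1$, this holds for all the above $\theta$, even if there are no informants.

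Thus one test is nearly shortest for all masters in this range, in any such pool, up to the constant factor in $k$. For identical items with $M\ge CkN$, the threshold no longer matters and both lengths are $(1+O(\eta))\lambda/(\sigma h)$. Security then costs nothing to first order at any of these abilities.

### 2.3 Application: The Size of the Item Pool

Let $I(a,b)$ be the Kullback-Leibler information between Bernoulli distributions with means $a$ and $b$, and let $\mathcal I=\sum_jI(p_j,q_j)$. Call the items *comparable* if, for a fixed $c_0>0$, all $p_j,q_j$ lie in $[c_0,1-c_0]$ and all the differences in (2) are at least $c_0\gamma$. Without sharing, the length needed for $\alpha+\beta\le\varepsilon$ is then of order

$$N_0=\gamma^{-2}\log(1/\varepsilon).$$

*Theorem 3.* (i) For every pool and every test,

$$\alpha+\beta\ge\tfrac12e^{-\mathcal I/(k+1)}-\gamma M/(L+1).\tag{9}$$

This remains true if each examinee's test may depend on the records of all earlier examinees, with $\alpha$ and $\beta$ maximized over positions in the sequence.

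(ii) Suppose the items are comparable and $0<\varepsilon\le1/5$, and put

$$M_0=N_0+\min\{kN_0,\ L/\gamma\}.\tag{10}$$

There are $c,C>0$, depending only on $c_0$, such that if $M\ge CM_0$, some test of length at most $CN_0$ has $\alpha+\beta\le\varepsilon$. If $M\le cM_0$, no test of any length does.

At fixed error rates, $L/\gamma$ is of order $L\sqrt{N_0}$. A candidate who learns about $\sqrt{N_0}$ answers per informant therefore forces a pool of the same order as one who learns everything the informants saw.

## 3. Comparison with Current Exposure Control

Throughout this section $L=\infty$.

### 3.1 Item-by-Item Randomization

Consider tests that first draw a random form and then present only items from it. The order of presentation, the stopping rule and the scoring rule are arbitrary. We assume only that some way of responding causes the whole form to be shown, as is automatic when there is no early stopping.

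*Theorem 4.* (i) Suppose the items enter the form independently, with any probabilities $\pi_j$. Then

$$\alpha+\beta\ge\tfrac12e^{-\gamma\mathcal I/k}.\tag{11}$$

(ii) Suppose the form consists of independent simple random samples of $\pi M_i$ items from disjoint content categories of sizes $M_i$. If $k\pi\ge2\gamma$, then

$$\alpha+\beta\ge1-\sum_i\frac{3e^{3\gamma}}{\gamma M_i}.\tag{12}$$

Part (i) covers the Sympson-Hetter lottery applied to a fixed list of items. Part (ii) is the design in Section 3.2 of Bartroff et al. (2008).

With no limit on length, Theorem 1 gives an exponent of order $\mathcal I/k$, so (11) shows a loss by a factor of order $\gamma$. In (12), take comparable items, fixed error rates and fixed content proportions. The sum then tends to 0 with $\gamma$, so security requires $\pi<2\gamma/k$. Both designs therefore need a pool of order at least $kN_0/\gamma\asymp kN_0^{3/2}$, whereas testlets need order $kN_0$.

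Exposure rates cannot reveal this difference. Drawing one of $R$ testlets per block, and drawing a simple random sample of a fraction $1/R$ of the same items, give identical exposure rates and identical mean overlap.

### 3.2 The Variance of Test Overlap

The next result applies to all adaptive sequential tests. It shows that a test cannot be secure with an efficient pool unless its items tend to appear in large groups. Let $S$ and $S'$ be the item sets of two independent honest examinees of ability $\theta_+$.

*Theorem 5.* For all $A\ge1$ and $0<\eta<1$ there is a $c>0$ such that the following holds. If

$$\gamma\le c,\qquad Nh^*\le A,\qquad\sum_jh_j\le Ak,$$

then every test with $\alpha+\beta\le1-\eta$ satisfies

$$\operatorname{Var}|S\cap S'|\ge cN^2/k.\tag{13}$$

For comparable items and fixed error rates, the last two conditions say that the length and the pool size are within constant factors of their minima. If all exposure rates are $O(1/k)$, the overlap has mean $O(N/k)$ and never exceeds $N$. Hence (13) is the *largest* order its variance can have. By contrast, the overlap of two forms in Section 3.1 has variance at most its mean. Under the present criterion, a highly variable overlap is a necessary feature of an efficient secure test.

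## 4. Conclusion

The results give exposure control a quantitative purpose. Against $k$ informants, the critical exposure rate is of order $1/k$. Below it, testlets with truncated scores preserve nearly all the information in the items and permit efficient early stopping. Above it, only the limit on memorization helps, and (4) measures how much.

Several questions remain open. We have not found the exact constant when exposure rates are comparable to $1/k$, or the best length for non-masters in pools of very unequal items. Except for (9), the lower bounds concern independent runs of one rule. Finally, the constants have not been optimized and we report no simulations, so the gain at particular lengths such as $N=50$ remains to be measured.

## Appendix: Proofs of Theorems 1–5

We first record some inequalities for a single item. Let $q\le p$ have logits differing by $g\le\gamma$, and let $h$ be their squared Hellinger distance. Put $\psi(x)=\log(1+e^x)$, and let $v$ be the minimum of $\psi''$ between the two logits. Since $|\psi'''|\le\psi''\le1/4$, we have $v\le\psi''\le e^\gamma v$ on that interval. By Taylor's theorem, $-\log(1-h)=\psi''(x)g^2/8$ at an intermediate point $x$. Hence

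$$e^{-\gamma}vg^2/8\le h\le\min\{e^\gamma vg^2/8,\ \gamma^2/32\}.\tag{A1}$$

If $a,b\in[q,p]$ have logits differing by $d$, then $I(a,b)=\psi''(x)d^2/2$ at an intermediate point. Their log-likelihood ratio $\ell$ has variance $a(1-a)d^2$ under $a$. Therefore

$$I(a,b)\le4e^{2\gamma}h,\qquad\operatorname{Var}_a\ell\le16\,I(a,b).\tag{A2}$$

If $r$ is the midpoint of $q$ and $p$ on the logit scale, then $d=g/2$ gives

$$\max\{I(r,p),I(r,q)\}\le e^{2\gamma}h.\tag{A3}$$

Both $p/q$ and $(1-q)/(1-p)$ are at most $e^\gamma$, so $\delta_j\le1-e^{-\gamma}\le\gamma$. We also use the Bretagnolle-Huber inequality (Tsybakov, 2009, Lemma 2.6): for any event $F$,

$$P(F)+Q(F^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{A4}$$

### Proof of Theorem 1(i)

Each row of protected items carries total exposure at most 1, and every $h_j$ in row $i+1$ is at most $\mu_i$. Set $\mu_i=0$ for incomplete or missing rows. If the total exposure of the protected items is less than $n+1$, then

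$$\sum_{\text{protected}}\pi_jh_j\le h^*+\sum_{i\le n}\mu_i.\tag{A5}$$

Let $H_b$ be the sum of the $\mu_i$ in block $b$. Since $h^*\le1/8$, we have $1\le H_b\le9/8$ and $\sum_bH_b\ge\sum_{\text{protected}}\pi_jh_j-9/8$.

Let $Y_b$ be the score (5). For any testlet of block $b$,

$$E_{\theta_+}e^{-Z_b/2}=E_{\theta_-}e^{Z_b/2}=\prod_j(1-h_j)\le e^{-H_b}.$$

By monotonicity, an honest master has $Ee^{-Y_b/2}\le e^{-H_b}+\sqrt{k/R}$. In an attack, at most $k$ of the $R$ testlets meet $U$, and on these $e^{Y_b/2}\le\sqrt{R/k}$. So the candidate has $E(e^{Y_b/2}\mid\text{past})\le e^{-H_b}+\sqrt{k/R}$ as well. Since $e^{H_b}\le3H_b$, this common bound is at most

$$\exp\{-(1-3\sqrt{k/R})H_b\}.\tag{A6}$$

For the public items we need a random set $S$ with $|S|\le\lceil\sum_{\text{public}}\pi_j\rceil$ and

$$E\prod_{j\in S}x_j\le\exp\sum_{\text{public}}\pi_j(x_j-1)\quad\text{for all }x_j>0.\tag{A7}$$

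Always include the items with $\pi_j=1$, for which $x_j\le e^{x_j-1}$. If necessary, add a dummy item with $x_j=1$ so that the remaining probabilities sum to an integer $n$. There are positive weights $w_j$ for which the distribution on $n$-sets proportional to $\prod_{j\in S}w_j$ has these inclusion probabilities (Chen, Dempster and Liu, 1994). This is the conditional Poisson sample. Its generating function is proportional to $e_n(w_1x_1,w_2x_2,\ldots)$, where $e_n$ is the elementary symmetric polynomial. For $n\ge1$, $e_n^{1/n}$ is concave on the positive orthant (Marcus and Lopes, 1957). The logarithm of the generating function thus lies below its tangent plane at $x=(1,\ldots,1)$, which gives (A7).

Let $\ell_j$ be the score of public item $j$, and let $V_2=\sum_{\text{public}}\pi_jh_j(z_j^*)$. For an honest master, (A7) with $x_j=1-h_j(z_j^*)$ gives $E\exp(-\sum_S\ell_j/2)\le e^{-V_2}$.

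For the candidate, let $f_j(z)$ be the mean of $e^{\ell_j/2}$ at success probability $q_j+z(1-q_j)$. We may take $z_j^*\le\delta_j$. Direct calculation gives

$$f_j(z)=1-h_j(z_j^*)-2h_j'(z_j^*)(z-z_j^*).$$

The indicator vector $1_K$ is feasible for the minimum in (4). The first-order condition at $z^*$ therefore yields

$$\sum_{\text{public}}\pi_j\{f_j(1_K(j))-1\}\le-V_2.$$

Given $K$, $S$ and the past, the mean of $e^{\ell_j/2}$ is at most $f_j(1_K(j))$. Since $S$ is independent of $K$, (A7) gives $E\exp(\sum_S\ell_j/2)\le e^{-V_2}$, also conditionally on the protected part of the test.

Multiply these bounds by (A6) and apply Markov's inequality. Each of $\alpha$ and $\beta$ is at most $\exp\{-(1-3\sqrt{k/R})\sum_bH_b-V_2\}$. The length is at most $\lfloor\sum_{\text{protected}}\pi_j\rfloor+\lceil\sum_{\text{public}}\pi_j\rceil\le N$. As $9/8+\log2<2$, taking the supremum over $\pi$ proves (6). ∎

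### Proof of Theorem 1(ii)

Fix a test, $0<\zeta\le1/2$ and $\tau\ge1$. Put $L'=e^{-\gamma}(L-\sqrt{L/\zeta})_+$, with $L'=\infty$ if $L=\infty$, and let $V'=V(2\tau/k,L',N)$.

(a) *A fixed point.* The best items to memorize depend on the exposure rates, and in an adaptive test these rates depend on the responses. We choose the two together.

For $z\in\prod_j[0,\delta_j]$, let $r_j$ be the logit midpoint of $q_j(z_j)$ and $p_j$. Let $\pi_j(z)$ be the probability that item $j$ is shown to an examinee who answers independently with success probabilities $r_1,\ldots,r_M$. It is a polynomial in these probabilities, and hence continuous in $z$. With $\chi(x)=\min\{1,(x/\tau-1)_+\}$, define

$$\mathcal Z(z)=\Big\{z':\ 0\le z_j'\le\delta_j\chi(k\pi_j(z)),\ \sum_jz_j'\le L'\Big\}.$$

This nonempty compact convex set varies continuously with $z$, because lowering a coordinate preserves feasibility. The minimizers of $\sum_j\pi_j(z)h_j(z_j')$ over $\mathcal Z(z)$ thus form a nonempty convex set with closed graph. By Kakutani's theorem, some $z$ is one of its own minimizers. Fix this $z$, and write $\pi_j=\pi_j(z)$. Since $\chi(x)=1$ for $x\ge2\tau$,

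$$z_j=0\ \text{ whenever }k\pi_j\le\tau,\qquad\sum_j\pi_jh_j(z_j)\le V'.\tag{A8}$$

(b) *The attack.* The informants answer independently with probabilities $r_j$. Separately, mark each item $j$ independently with probability $z_j$. A candidate of ability $\theta_-$ answers the marked items of $U$ correctly and all other items honestly. Let $Q$ be the joint law of $U$, the marks and his run. Let $G$ be the event that at most $L$ items are marked. Taking $K=\emptyset$ outside $G$ gives a permitted attack, so $\beta\ge Q(\text{pass},G)$.

Given $U$, the responses under $Q$ are independent with success probabilities $\tilde q_j=q_j(z_j)$ for $j\in U$ and $\tilde q_j=q_j$ otherwise. Given $U$ and the run, the marks are independent. An administered item of $U$ is marked with probability $z_j/\tilde q_j$ if it was answered correctly, and is unmarked otherwise. Every other item is marked with probability $z_j$.

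Define $P$ and $P^\circ$ by replacing $\tilde q_j$ with $p_j$ and $r_j$, respectively, in the law of the run. Keep the law of $U$ and the above conditional law of the marks. With $X=\log(dP^\circ/dP)$ and $Y=\log(dP^\circ/dQ)$,

$$\alpha+\beta\ge P(\text{fail},G)+Q(\text{pass},G)\ge E^\circ\big[e^{-\max(X,Y)};G\big].\tag{A9}$$

Under $P^\circ$, reveal each mark together with its response, and then reveal the remaining marks. Item $j$ is marked with conditional probability at most $e^\gamma z_j$, since $r_j/\tilde q_j\le e^\gamma$. The number of marks is therefore at most $e^\gamma L'$ plus a martingale whose variance is at most $e^\gamma L'$. Chebyshev's inequality gives $P^\circ(G)\ge1-\zeta$. This is trivial if $L'$ is $0$ or $\infty$.

(c) *The information.* Let $S$ be the candidate's item set, and put

$$D=E^\circ\sum_{j\in S}\max\{I(r_j,p_j),I(r_j,\tilde q_j)\}.$$

If $\tilde q_j=q_j(z_j)$, the summand is at most $e^{2\gamma}h_j(z_j)$ by (A3). Otherwise $j\notin U$ and $k\pi_j>\tau$, and the summand is at most $4e^{2\gamma}h_j$ by (A2). The sets $S$ and $U$ are independent under $P^\circ$. For $k\pi_j>\tau$, this gives

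$$P^\circ(j\in S\setminus U)=\pi_j(1-\pi_j)^k\le e^{-\tau}\tau/k=e^{-\tau}\min(\pi_j,\tau/k).$$

The rates $\min(\pi_j,\tau/k)$ are feasible in (4) and lie below the threshold. With (A8), we obtain $D\le e^{2\gamma}(1+4e^{-\tau})V'$.

Each of $X$ and $Y$ is a sum of conditional means plus a martingale whose variance is at most $16D$, by (A2). Hence $E^\circ\max(X,Y,0)\le D+8\sqrt D$. Applying Jensen's inequality to (A9), conditionally on $G$, gives

$$-\log(\alpha+\beta)\le\log2+\frac{D+8\sqrt D}{1-\zeta}.$$

Finally, $L-\sqrt{L/\zeta}\ge(1-\zeta)L-1/(4\zeta^2)$ and $|h_j'|\le2$, so

$$V'\le V\big(2\tau/k,(1-\zeta)e^{-\gamma}L,N\big)+1/(2\zeta^2).$$

Use $8\sqrt D\le\zeta D+16/\zeta$, and choose $\zeta$ small and $\tau$ large in terms of $\eta$. This proves (7). ∎

### Proof of Theorem 2

In the 3-PL model, $\operatorname{logit}p_j(\theta)=\log\{(c_j+e^{a_j(\theta-b_j)})/(1-c_j)\}$. The logarithm of its derivative has slope between $0$ and $a_j$. Let $g_j$ be the difference in (2). As $\gamma\to0$,

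$$\operatorname{logit}p_j(\theta)=\operatorname{logit}q_j+(s+o(1))g_j,$$

uniformly over items and bounded $s$. Taylor's theorem and (A1) then give

$$I(p_j(\theta),q_j)=(4s^2+o(1))h_j,\qquad I(p_j(\theta),p_j)=(4(1-s)^2+o(1))h_j.\tag{A10}$$

The $h_j$ in a testlet have sum between $1$ and $1+2h^*$. The same expansion therefore gives, uniformly over testlets and bounded $s$ and $x$,

$$\log E_\theta e^{xZ_b}=8x(s-\tfrac12)+4x^2+o(1).\tag{A11}$$

(i) Take $\rho=(1+2/\eta)^{-2}$, so that $1\le\sigma\le1/\rho$. Let $Y_b=\min(Z_b,B)$ and $\frac12\le x\le1/(2\sqrt\rho)$. Arguing as for (A6), an honest master and an attacking candidate satisfy, respectively,

$$Ee^{-xY_b}\le e^{4x^2-4x+o(1)}+e^{-B/2},\qquad E(e^{xY_b}\mid\text{past})\le e^{4x^2-4x+o(1)}+e^{xB}/C.$$

Choose first $B$ and then $C$ so large that both bounds are at most $e^{4x^2-4x+\eta/8}$. At stage $i$, apply Markov's inequality with $x=\frac12\sqrt{m/i}$. A wrong decision at that stage has probability at most

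$$\exp\{-4x(\sqrt{im}-i)+i(4x^2-4x+\eta/8)\}\le e^{-(1-\eta/8)m}.$$

Thus $\alpha,\beta\le me^{-(1-\eta/8)m}\le\varepsilon$ when $C$ is large.

For an honest examinee the $Y_b$ are independent. By (A11) they have bounded variances, and their means are within $\eta/6$ of $8(s-\frac12)$ when $B$ and $C$ are large. Note that $8|s-\frac12|=4(\sqrt\sigma-1)$. Let $i^*=\min\{m,\lceil(1+\eta/4)m/\sigma\rceil\}$, which is at least $\rho m$. If $i^*=m$, stopping by stage $i^*$ is certain. Otherwise the boundary at $i^*$ is at most $i^*\{4(\sqrt\sigma-1)-\eta/3\}$. Chebyshev's inequality then shows that the test stops by stage $i^*$ with probability at least $1-\eta$.

By (A5), the first $i$ blocks occupy at most $n(1/R,\ i(1+h^*)+h^*)$ rows, and they exist whenever this number is finite. Taking $i=m$ and $i=i^*$ gives both assertions about length for large $C$.

(ii) Let $n=n(t,(1-\eta)\lambda/\sigma)-1$, and suppose that $P_\theta(T\le n)>\eta$. For one of the two decisions, the event $F$ of stopping by time $n$ with that decision has probability at least $\eta/2$. We choose a law $Q$ with $Q(F)\le\varepsilon$.

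For the assertion with $t=1$, put $U=\emptyset$. Let $Q$ be the honest law at $\theta_-$ if the decision is to pass, and at $\theta_+$ otherwise.

For the assertion with $t=C/k$, the decision is to pass, since $\theta\ge\theta_+$ and $\varepsilon<\eta/2$. Let the informants behave as honest examinees of ability $\theta$, with exposure rates $\pi_j$. Under $Q$, the candidate succeeds with probability $p_j(\theta)$ on $U$ and $q_j$ elsewhere.

Let $S_n$ consist of the first $\min(T,n)$ items. The numbers $P_\theta(j\in S_n\setminus U\mid F)$ have sum at most $n$. Each is at most $t$, since in the second case it is at most $2\pi_j(1-\pi_j)^k/\eta\le2/(\eta k)$. The same is true without conditioning on $F$. Hence $\sum_{S_n\setminus U}h_j$ has mean at most $V(t,\infty,n)<(1-\eta)\lambda/\sigma$, with or without conditioning.

Up to time $\min(T,n)$, the log-likelihood ratio of $P_\theta$ to $Q$ is a sum over $S_n\setminus U$. By (A10), its terms have conditional means at most $(\sigma+o(1))h_j$, and their conditional variances are $O(h_j)$. Its mean given $F$ is thus at most $(1-\eta+o(1))\lambda+O(\sqrt\lambda)$, with constants depending only on $\eta$. Jensen's inequality gives

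$$e^{-\lambda}\ge Q(F)\ge(\eta/2)\exp\{-(1-\eta+o(1))\lambda-O(\sqrt\lambda)\},$$

which is false for large $C$. ∎

### Proof of Theorem 3

(i) Let $k+1$ honest examinees of ability $\theta_+$ be tested in turn. An item is shown for the first time to at most one of them. So for some position $i$, the expected sum of $I(p_j,q_j)$ over the items first shown at position $i$ is at most $\mathcal I/(k+1)$.

Take the first $i-1$ examinees as informants, and put the candidate in position $i$. Mark items independently with probabilities $\delta_j$, and let him learn the marked items of $U$. By (1), he responds as a master on $U$. The Kullback-Leibler information of the honest law relative to the law under attack is therefore at most $\mathcal I/(k+1)$, whether or not records are used. More than $L$ items are marked with probability at most $\gamma M/(L+1)$. Now apply (A4).

(ii) For comparable items, $h_j$, $h_j(\delta_j/2)$ and $I(p_j,q_j)$ are of order $\gamma^2$, and $\delta_j$ is of order $\gamma$.

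For sufficiency, take $R=36k$, let $N$ be a large multiple of $N_0$, and set $\pi_j=N/M\le1$. If $M\ge RN$, all items are protected. If instead $M\ge4L/\min_j\delta_j$, then any feasible $z$ has $z_j\le\delta_j/2$ for at least half of the items. One of these cases holds when $M\ge CM_0$. In both, $V(1/R,L,N)$ is at least a constant times $N\gamma^2$, and (6) applies.

For necessity, suppose that $\alpha+\beta\le\varepsilon$. Below, $c$ and $C$ denote varying positive constants. Applying (A4) to honest examinees gives $\mathcal I\ge\log\{1/(2\varepsilon)\}$, so $M\ge cN_0$. If $L\le20\gamma M$, this already gives $M\ge cM_0$.

Otherwise, (9) gives $\mathcal I\ge(k+1)\log2$, so $M\gamma^2/k\ge c$. Also, $z_j=\delta_j$ is then feasible in (7) with $\eta=1/2$, so $\log(1/\varepsilon)\le CM\gamma^2/k+C$. Together these give $M\ge ckN_0$. ∎

### Proof of Theorem 4

In both parts, each informant causes his whole form to be shown.

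(i) The events $\{j\in U\}$ are independent, with probabilities $u_j=1-(1-\pi_j)^k$. If $k\pi_j\ge\gamma$, then $u_j\ge1-e^{-\gamma}\ge\delta_j$. For each such item in $U$, let the candidate learn the answer independently with probability $\delta_j/u_j$. After averaging over $U$, his responses are independent, with success probability $p_j$ when $k\pi_j\ge\gamma$ and $q_j$ otherwise. The Kullback-Leibler information of a master's run relative to his is at most

$$\sum_{k\pi_j<\gamma}\pi_jI(p_j,q_j)\le\gamma\mathcal I/k.$$

Apply (A4).

(ii) Put $\delta=1-e^{-\gamma}$, and let $U_i$ be the part of $U$ in category $i$. Given its size, $U_i$ is uniformly distributed. Its membership indicators are pairwise nonpositively correlated, so $\operatorname{Var}|U_i|\le E|U_i|$. Moreover,

$$E|U_i|\ge M_i(1-e^{-2\gamma})=M_i\delta(1+e^{-\gamma}).$$

Let $B_i$ be an independent binomial variable with parameters $M_i$ and $\delta$. By Chebyshev's inequality and $\delta\ge\gamma e^{-\gamma}$,

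$$P\{B_i>|U_i|\}\le\frac{E|U_i|+M_i\delta}{(E|U_i|-M_i\delta)^2}\le\frac{3e^{2\gamma}}{M_i\delta}\le\frac{3e^{3\gamma}}{\gamma M_i}.$$

Choose a set of size $B_i$ uniformly among the subsets of $U_i$ if $B_i\le|U_i|$, and among its supersets in the category otherwise. The chosen set is exchangeable and has binomial size, so it contains each item independently with probability $\delta$. Retain its item $j$ with probability $\delta_j/\delta$. By (1), a candidate who knows the retained items passes with probability at least $1-\alpha$. This knowledge is available to him unless $B_i>|U_i|$ for some $i$, which proves (12). ∎

### Proof of Theorem 5

Let $P$ be the law of an honest run at $\theta_+$. Write $\pi_j=P(j\in S)$, $\pi_{ij}=P(i,j\in S)$ and $c_{ij}=\pi_{ij}-\pi_i\pi_j$. Let the informants behave as honest examinees of ability $\theta_+$, and put $u_j=1-(1-\pi_j)^k$.

Fix $0<\zeta<1/2$, to be chosen in terms of $A$ and $\eta$, and assume that $e^\gamma-1\le\zeta/2$. Call item $j$ *common* if $u_j\ge\zeta$, and *rare* otherwise. A rare item has $\pi_j\le2\zeta/k$. Below, $C$ is an absolute constant and $C_1$ depends only on $A$ and $\zeta$; both may change from line to line.

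(a) *The attack.* On a common item in $U$, the candidate succeeds with probability $q_j+(p_j-q_j)/u_j$. This is at most 1, since $\delta_j\le\zeta\le u_j$. On all other items he succeeds with probability $q_j$. Let $Q$ be the law of his run. Let $Q'$ be the law obtained by changing his success probability to $p_j$ on the rare items, and let $d$ be the total variation distance between $P$ and $Q'$.

The sum of $I(p_j,q_j)$ over the rare items administered is at most $CA$, and its $P$-mean is at most $CA\zeta$. Its $Q'$-mean is therefore at most $CA(\zeta+d)$. This mean bounds $\mathrm{KL}(Q',Q)$, so Pinsker's inequality gives

$$\eta\le1-\alpha-\beta\le d+\sqrt{CA(\zeta+d)}.$$

Choose $\zeta$ small enough that this forces $d\ge\zeta$.

(b) *A second moment bound.* Let $\xi_j$ be the response to item $j$, standardized under $P$. For common items put

$$v_j=\frac{p_j-q_j}{\sqrt{p_j(1-p_j)}}\Big(\frac{1_U(j)}{u_j}-1\Big),$$

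and put $v_j=0$ for rare items. Then $Ev_j=0$, $v_j^2\le Ch^*/\zeta^2$, $|v_j\xi_j|\le1/2$ and $|v_j|\le1/2$. Given $U$, the likelihood ratio of the modified run to $P$ is $\Lambda=\prod_{j\in S}(1+v_j\xi_j)$.

Let $v_j'$ and $\Lambda'$ correspond to an independent copy $U'$ of $U$. Take the run to have law $P$, independently of both sets. Then $4d^2\le E\Lambda\Lambda'-1$.

Put $\Pi=\prod_{j\in S}(1+v_jv_j')$. Given $U$ and $U'$, the ratio $\Lambda\Lambda'/\Pi$ is the terminal value of a product martingale with mean 1. It has at most $N$ factors, each with conditional variance at most $Ch^*/\zeta^2$, so its second moment is at most $C_1$. By the Cauchy-Schwarz inequality,

$$4\zeta^2\le E\big[(\Lambda\Lambda'/\Pi)(\Pi-1)\big]\le C_1\{E(\Pi-1)^2\}^{1/2}.$$

We have $\sum_S|v_jv_j'|\le C_1$ and $\sum_S(v_jv_j')^2\le C_1h^*$. Expanding $\log\Pi$ therefore gives $|\Pi-1|\le C_1(|\sum_Sv_jv_j'|+h^*)$. Also, $E(\sum_Sv_jv_j')^2=\sum_{i,j}\pi_{ij}(Ev_iv_j)^2$. With $\kappa_{ij}=\operatorname{Cov}(1_U(i),1_U(j))$, it follows that

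$$4\zeta^2\le C_1h^*\Big\{1+\Big(\sum_{i,j}\pi_{ij}\kappa_{ij}^2\Big)^{1/2}\Big\}.\tag{A12}$$

(c) *Reduction to the overlap.* Let $y=\max(\pi_i,\pi_j)$. We have $\kappa_{ij}=a^k-b^k$, where $a=P(i,j\notin S)$ and $b=(1-\pi_i)(1-\pi_j)$. Both $a$ and $b$ are at most $1-y$, and $a-b=c_{ij}$. Hence

$$|\kappa_{ij}|\le\min\{1,\ k(1-y)^{k-1}|c_{ij}|\}.$$

Since $\pi_{ij}\le|c_{ij}|+y^2$ and $ky(1-y)^{k-1}\le1$, we get $\pi_{ij}\kappa_{ij}^2\le(k+1)c_{ij}^2$. The matrix $(c_{ij})$ is positive semidefinite, so

$$\operatorname{Var}|S\cap S'|=\sum_{i,j}c_{ij}^2+2\sum_{i,j}c_{ij}\pi_i\pi_j\ge\sum_{i,j}c_{ij}^2.$$

By (A1), $C_1h^*\le2\zeta^2$ when $\gamma$ is small enough. Then (A12) gives

$$(k+1)\operatorname{Var}|S\cap S'|\ge\{2\zeta^2/(C_1h^*)\}^2.$$

As $1/h^*\ge N/A$, this proves (13). ∎
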